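# Policy Learning of Markovian Jump Systems without a Stabilizing Initial Gain: Stabilization in Polylogarithmically Many Epochs

Claude

*Autonomous unpublished manuscript*

## Abstract

The natural policy gradient (NPG) method is known to converge linearly on the quadratic control problem for Markovian jump linear systems (MJLS). That guarantee needs a stabilizing initial gain, and its iteration count is proportional to a distribution mismatch coefficient. We remove both restrictions. Starting from the zero gain, we run the same update while the discount factor increases, and we add a fractional power of the current value matrix to the state cost. Let $\kappa$ be the condition number in the control input and let $M$ bound the size of the dynamics and of the optimal value. The method reaches relative accuracy $\epsilon$ in $\tilde O(\kappa\log^3M)+O(\kappa\log(1/\epsilon))$ steps, where $\tilde O$ hides logarithms of $\kappa$. With Gauss–Newton steps, $O(\log^3M+\log\log(1/\epsilon))$ steps suffice. The bounds have no further dependence on the dimensions or the number of modes. In contrast, increasing the discount factor without changing the cost can require $\Omega(\sqrt M)$ steps under every schedule.

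## 1 Introduction

Markovian jump linear systems are linear systems whose matrices switch according to a finite Markov chain (Costa et al., 2006). Jansch-Porto, Hu and Dullerud (2020a) proposed their quadratic control as a benchmark for reinforcement learning with mixed continuous and discrete states. Their main theorem shows that the exact NPG iteration converges linearly to the optimal gain.

That theorem has two limitations. First, the initial gain must stabilize the discounted system in the mean square sense, and finding such a gain is a large part of the control problem. Second, the number of steps is proportional to a mismatch coefficient $\|\chi^*\|/\mu$. This coefficient is large when the optimal closed loop is slow or when the initial distribution covers the states poorly.

In this paper we assume only that a stabilizing gain exists. We keep the NPG update and allow every constant stepsize admitted by the earlier theorem. Since the natural gradient of the original cost is undefined at a non-stabilizing gain, the update is first applied to a sequence of auxiliary problems. We show that polylogarithmically many of them suffice. After that, the iteration is ordinary NPG and converges with no mismatch factor.

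Two observations drive the proof. If the auxiliary state cost contains the power $1-1/\ell$ of the value matrix, where $\ell$ is logarithmic in $M$, then the value matrices follow a path of length $O(\ell^2)$ in a relative metric. Moreover, the natural gradient is nearly linear on a region of relative size about $1/\ell$, even when the closed loop is very slow.

**Related work.** Global convergence for linear time-invariant (LTI) systems is due to Fazel et al. (2018). Further MJLS guarantees appear in Jansch-Porto et al. (2020b) and Bhadu et al. (2021). They assume a stabilizing initial gain and retain the mismatch factor. Recent LTI results such as Li and Xie (2026) also start from a stabilizing gain.

For LTI systems, this assumption has been removed by increasing the discount factor gradually (Lamperski, 2020; Perdomo et al., 2021; Zhao et al., 2022). The known bounds on the number of increases are polynomial in the optimal cost. The receding-horizon method of Zhang and Başar (2023) also needs no stabilizing gain, but its number of stages scales with the time constant of the optimal closed loop. To our knowledge, no polylogarithmic bound was known for policy optimization from a non-stabilizing gain, even with one mode.

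Several of our ingredients have precedents. Compensating a smaller discount factor with a value estimate underlies the methods of Bertsekas and Ioffe (1996), Efroni et al. (2018) and Cheng et al. (2021). Our fractional power adapts the device of perturbing a nonexpansive map into a contraction (Browder, 1967). Lemma 4 uses the Rademacher–Menshov dyadic decomposition, familiar from triangular truncation (Kwapień and Pełczyński, 1970). The overall argument is modeled on short-step path following (Nesterov and Nemirovskii, 1994).

## 2 Background and Preliminaries

### 2.1 Notation

We work with tuples $V=(V_i)_{i\in\Omega}$ of matrices indexed by the modes $\Omega=\{1,\dots,n_s\}$. Products, transposes, powers and the order $\preceq$ are taken mode by mode. We write $\|V\|=\max_i\|V_i\|$ and $\sigma_{\min}(V)=\min_i\sigma_{\min}(V_i)$.

For $U,V\succ0$, the Thompson metric $\operatorname{dist}(U,V)$ is the least $s\ge0$ with $e^{-s}U\preceq V\preceq e^sU$. For $W\succeq0$ and $\theta\in[0,1]$,

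$$
\operatorname{dist}(W+U,W+V)\le \operatorname{dist}(U,V),\qquad \operatorname{dist}(U^\theta,V^\theta)\le\theta\operatorname{dist}(U,V). \tag{1}
$$

The first bound is immediate. The second follows from the Löwner–Heinz inequality, which states that $0\preceq U\preceq V$ implies $U^\theta\preceq V^\theta$ (Bhatia, 1997, Chapter V).

### 2.2 Markovian Jump Linear Systems

Consider the system and cost

$$
x_{t+1}=A_{\omega_t}x_t+B_{\omega_t}u_t+e_t,\qquad C=\mathbb E\sum_{t\ge0}\gamma^t\big(x_t^TQ_{\omega_t}x_t+u_t^TR_{\omega_t}u_t\big),
$$

with $x_t\in\mathbb R^d$, $u_t\in\mathbb R^k$ and $Q,R\succ0$. The chain $\omega_t$ has transition probabilities $p_{ij}$ and initial law $\rho$. The chain, the initial state and the noises $e_t\sim\mathcal N(0,\sigma_e^2I)$ are independent. We allow $\gamma\in(0,1)$, and also $\gamma=1$ if $\sigma_e=0$. Put $\mathcal E_i(V)=\sum_jp_{ij}V_j$.

A *problem* $(\gamma',X)$ is obtained by replacing $\gamma$ with $\gamma'>0$ and $Q$ with $X\succ0$. A gain $K$ is *feasible*, written $K\in\mathcal K_{\gamma'}$, if $x_{t+1}=\sqrt{\gamma'}(A-BK)_{\omega_t}x_t$ is mean square stable. Define

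$$
\mathcal L_K(V)=\gamma'(A-BK)^T\mathcal E(V)(A-BK).
$$

We use the standard Lyapunov criterion (Costa et al., 2006, Chapter 3). Feasibility is equivalent to $\mathcal L_K$ having spectral radius below one, and also to the existence of $V\succ0$ with $V-\mathcal L_K(V)\succ0$.

For feasible $K$, the operator $\mathcal G_K=\sum_{t\ge0}\mathcal L_K^t$ preserves the order $\preceq$. We set

$$
P=\mathcal G_K(X+K^TRK),\qquad \Psi=R+\gamma'B^T\mathcal E(P)B,\qquad L=\Psi K-\gamma'B^T\mathcal E(P)A, \tag{2}
$$

and call $P$ the *value* of $K$.

We assume throughout that $\mathcal K_\gamma\neq\emptyset$. The original problem $(\gamma,Q)$ then has an optimal gain $K^*\in\mathcal K_\gamma$ (Costa et al., 2006, Chapter 4), whose matrices we denote by $P^*$ and $\Psi^*$. In this problem the policy $u_t=-K_{\omega_t}x_t$ has cost

$$
C(K)=\sum_i\operatorname{tr}(P_iS_i),\qquad S_i=\rho_i\,\mathbb E[x_0x_0^T]+\sum_{t\ge1}\sigma_e^2\gamma^t\,\mathbb P(\omega_t=i)\,I\succeq0. \tag{3}
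$$

### 2.3 A Brief Review of NPG for MJLS

For Gaussian policies $\mathcal N(-K_{\omega_t}x_t,\sigma^2I)$, Jansch-Porto et al. (2020a) show that the exact NPG step with scaled stepsize $\tilde\eta=\eta\sigma^2$ is

$$
K\leftarrow K-2\tilde\eta L. \tag{4}
$$

We also consider the Gauss–Newton step

$$
K\leftarrow K-\Psi^{-1}L. \tag{5}
$$

Let $\mu=\min_i\rho_i\,\sigma_{\min}(\mathbb E[x_0x_0^T])$ and let $\chi^*$ be the discounted state correlation matrix under $K^*$. Their theorem assumes $\mu>0$, an initial gain $K^{\rm in}\in\mathcal K_\gamma$, and

$$
\tilde\eta\le\tfrac12\big(\|R\|+\gamma\|B\|^2C(K^{\rm in})/\mu\big)^{-1}. \tag{6}
$$

It states that each step (4) multiplies $C(K)-C(K^*)$ by at most $1-2\tilde\eta\mu\sigma_{\min}(R)/\|\chi^*\|$. The resulting bound on the number of steps needed to reduce the gap by a factor $\epsilon$ is

$$
O\Big(\frac{1}{\tilde\eta\,\sigma_{\min}(R)}\cdot\frac{\|\chi^*\|}{\mu}\cdot\log\frac1\epsilon\Big). \tag{7}
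$$

## 3 Policy Learning from the Zero Gain

### 3.1 Discount and Cost Schedule

Fix numbers $q$ and $M$ with

$$
0<q\le\sigma_{\min}(Q),\qquad M\ge\max\{2,\ \|P^*\|/q,\ \gamma\|A\|^2\}.
$$

An *epoch* consists of $m$ steps on one problem. We take $m=\lceil 1/(\tilde\eta\sigma_{\min}(R))\rceil$ for NPG and $m=1$ for Gauss–Newton. Let $h=1+\ln m$, and let $\ell$ be the least positive integer with $2^\ell\ge10^7M^3h^2\ell^2$. Then $\ell\ge3$ and $\ell=O(\log(Mh))$. Define

$$
\bar r=\frac1{400h\ell},\quad \beta=\frac{\bar r}{200\ell},\quad \tau_j=\Big(\frac{\bar r}{4M}\Big)^2e^{\beta j},\quad w_j=\frac1{1+\tau_j},\quad \gamma_j=(1-w_j)\gamma .
$$

Let $J$ be the first index with $\tau_J\ge1/\tau_0$. Since $1/\tau_0\le2^\ell$, we have $J\le2\ell/\beta=O(h\ell^3)$. Finally, put

$$
\theta=1-1/\ell,\qquad \phi(P)=q\,(P/q)^\theta .
$$

**Algorithm 1.**

1. Set $K^0=0$. Let $X^0$ solve $X=Q+\frac12w_0\phi(X)$ with $Q\preceq X^0\preceq2Q$. Let $P^0$ be the value of $K^0$ in the problem $(\gamma_0,X^0)$.
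2. For $j=1,\dots,J$, set
$$X^j=Q+\tfrac12w_j\,\phi(P^{j-1}).$$
Run one epoch on $(\gamma_j,X^j)$ from $K^{j-1}$. Call the result $K^j$, and let $P^j$ be its value in this problem.
3. For $j>J$, run one epoch on the original problem $(\gamma,Q)$ from $K^{j-1}$ to obtain $K^j$.

The equation in the first line reduces to a scalar equation for each eigenvalue $\xi$ of $Q_i$. It has a root in $[\xi,2\xi]$ by the intermediate value theorem, because $\phi(s)\le s$ for $s\ge q$.

The second line adds a known quadratic penalty to the running cost. Beyond the update directions, the algorithm thus uses the weight $Q$ and one value matrix per epoch.

### 3.2 Convergence of the Population Dynamics

**Theorem 1.** *Suppose $\mathcal K_\gamma\ne\emptyset$. Run Algorithm 1 either with the NPG step (4) and a constant stepsize*

$$
0<\tilde\eta\le\frac1{2\|\Psi^*\|}, \tag{8}
$$

*or with the Gauss–Newton step (5). Every step is then taken at a gain that is feasible for the current problem. The gain $K^J$ and all later iterates belong to $\mathcal K_\gamma$. For every $p\ge0$ and every initial distribution,*

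$$
C(K^{J+p})-C(K^*)\le
\begin{cases}4^{-p}\,C(K^*)&\text{for NPG},\\ 4^{-2^p}\,C(K^*)&\text{for Gauss–Newton}.\end{cases}
$$

*Hence, for $\epsilon\in(0,1/4)$, the bound $C(K)\le(1+\epsilon)C(K^*)$ is reached after*

$$
O\Big(\frac1{\tilde\eta\,\sigma_{\min}(R)}\Big(h\log^3(Mh)+\log\frac1\epsilon\Big)\Big) \tag{9}
$$

*NPG steps, or after $O(\log^3M+\log\log(1/\epsilon))$ Gauss–Newton steps. The implied constants are absolute.*

The proof is in the supplementary material. We add three remarks.

First, suppose the hypotheses of Section 2.3 hold. By (3), $\|P^*\|\le C(K^{\rm in})/\mu$. This supplies a valid $M$ and shows that (6) implies (8). The factor $\|\chi^*\|/\mu$ in (7) is then replaced by the additive polylogarithmic term in (9). For example, take the noiseless scalar system with $\sqrt\gamma A=Q=R=1$ and $\sqrt\gamma B=b\to0$. Both $\|\chi^*\|/\mu$ and $P^*$ are of order $1/b$, so $1/b$ is replaced by $\log^3(1/b)$. At the largest stepsize in (8), $m=\lceil2\kappa\rceil$ with $\kappa=\|\Psi^*\|/\sigma_{\min}(R)$.

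Second, the bound depends on $M$ only through its logarithm, so a crude overestimate costs little. For stabilization by Gauss–Newton steps, $M$ need not be known. Try $M=2,4,16,256,\dots$, abandon a run if a value is infinite, and stop once $K^J\in\mathcal K_\gamma$. The work is a geometric sum of order $\log^3M$ for the least valid $M$.

Third, the result concerns exact gradients, as does the theorem it improves. It is not a sample complexity bound, and it does not assert (9) for the unmodified iteration from an arbitrary stabilizing gain. The constants in the schedule are chosen for ease of proof and are very conservative.

## 4 An Example with a Large Number of Modes

We now show that the added penalty is essential. Take $n$ scalar modes with

$$
p_{ii}=1,\qquad Q_i=R_i=1,\qquad \sqrt\gamma A_i=a_i:=1+\frac in,\qquad \sqrt\gamma B_i=b:=\frac1{2n}.
$$

The gain $K_i=a_i/b$ has value $1+a_i^2/b^2$. Hence $M=17n^2$ is valid with $q=1$, and $\|\Psi^*\|\le6$. With $\tilde\eta=1/12$, Algorithm 1 stabilizes this system in $O(\log^3M)$ NPG steps.

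**Proposition 2.** *Start from $K=0$ and take any finite sequence of steps on problems $(\gamma',Q)$, choosing each $\gamma'$ so that the current gain is feasible. Each step may be (4) with any $\tilde\eta\in[0,1/2]$, or (5). If the final gain lies in $\mathcal K_\gamma$, then at least $n=\sqrt{M/17}$ different discount factors were used.*

*Proof.* Write $\gamma'=\gamma/s^2$ with $s>0$, and $c_i=a_i-bK_i$. Since $\Psi\succeq1$, each allowed step has the form

$$
K_i\leftarrow(1-\alpha_i)K_i+\alpha_i\,\frac{b\,c_i(1+K_i^2)}{s^2-c_i^2},\qquad \alpha_i\in[0,1].
$$

Fix $i$, and suppose that no value of $s$ used lies in $(a_i-b,a_i+b)$. We claim that $K_i$ stays in $[0,1]$.

If $K_i\in[0,1]$, then $c_i\in[a_i-b,a_i]$. Feasibility gives $s>c_i$, which forces $s\ge a_i+b$. Therefore $s^2-c_i^2\ge2bc_i$, and the fraction above lies in $[0,1]$. This proves the claim.

It follows that $c_i\ge a_i-b>1$ at the end, so the final gain is not in $\mathcal K_\gamma$. Each of the $n$ disjoint intervals $(a_i-b,a_i+b)$ must therefore contain a value of $s$. ∎

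The same argument applies to the LTI system obtained by placing these $n$ scalar systems on a diagonal.

## 5 Conclusion

We have shown that NPG solves the MJLS quadratic control problem from the zero gain, with no mismatch factor, after polylogarithmically many epochs on auxiliary problems. Feeding a fractional power of the value back into the state cost gives an exponential saving over changing the discount factor alone. We do not know whether the exponent three is optimal. A finite sample analysis is also left open.

# Supplementary Material

## A Proof of Theorem 1

The proof has four parts.

1. Show that a step preserves feasibility and does not increase the value.
2. Show that the natural gradient is nearly linear around a gain with small residual.
3. Show that an epoch halves the residual, and that a small change of problem increases it only slightly.
4. Combine these facts by induction over the epochs.

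Fix a problem $(\gamma',X)$ and a feasible gain $K$, with $P,\Psi,L$ as in (2). Put $\bar A=\sqrt{\gamma'}(A-BK)$ and $\bar B=\sqrt{\gamma'}B$, so that $L=RK-\bar B^T\mathcal E(P)\bar A$. For a tuple $E$ of matrices with $d$ columns, define

$$
[E]=\min\{s\ge0:\ \mathcal G_K(E^TE)\preceq s^2P\}.
$$

The *residual* of $K$ is $r=[\Psi^{-1/2}L]$. We say that $K$ is *centered* for the problem if

$$
P\preceq2^\ell X\qquad\text{and}\qquad r\le\bar r .
$$

In that case $\ell r\le h\ell r\le1/400$.

### A.1 Feasibility

Expanding (2) shows that, for all vectors $x,v$ and $u=v-K_ix$,

$$
x^TX_ix+u^TR_iu+(\bar A_ix+\bar B_iv)^T\mathcal E_i(P)(\bar A_ix+\bar B_iv)-x^TP_ix=v^T\Psi_iv-2v^TL_ix. \tag{10}
$$

Taking $v=-E_ix$ gives, for any gain $K'=K+E$,

$$
X+K'^TRK'+\mathcal L_{K'}(P)-P=E^T\Psi E+E^TL+L^TE. \tag{11}
$$

The next lemma is the Lyapunov argument of Jansch-Porto et al. (2020a).

**Lemma 3.** *Let $K'$ come from (5), or from (4) with $\tilde\eta\Psi\preceq I$. Then $K'$ is feasible and its value satisfies $P'\preceq P$.*

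*Proof.* The right side of (11) is $-L^T\Psi^{-1}L$ or $-4\tilde\eta L^T(I-\tilde\eta\Psi)L$, and both are $\preceq0$. Hence $P-\mathcal L_{K'}(P)\succeq X+K'^TRK'\succ0$, so $K'$ is feasible. Applying $\mathcal G_{K'}$ gives $P\succeq P'$. ∎

### A.2 The Natural Gradient near a Centered Gain

Start the chain from the uniform law. An *input* is a process $v$ adapted to the chain with $\|v\|_2<\infty$, where

$$
\langle v,v'\rangle=\mathbb E\sum_{t\ge0}v_t^Tv'_t,\qquad \|v\|_2^2=\langle v,v\rangle .
$$

Tuples act on processes by $(Ex)_t=E_{\omega_t}x_t$, and we write $\|v\|_\Psi=\|\Psi^{1/2}v\|_2$. A *trajectory* solves

$$
x_{t+1}=\bar A_{\omega_t}x_t+\bar B_{\omega_t}v_t,
$$

with $x_0$ any function of $\omega_0$. We write $x^v$ for the trajectory with $x_0=0$, and set $V_t(x)=\mathbb E[x_t^TP_{\omega_t}x_t]$.

Since $\mathcal L_K(P)\prec P$, there are constants $c_0<1$ and $c_1$ such that

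$$
V_{t+1}(x)^{1/2}\le c_0V_t(x)^{1/2}+c_1(\mathbb E|v_t|^2)^{1/2}.
$$

Thus $\|x\|_2<\infty$, and the map $v\mapsto x^v$ is bounded. With $u=v-Kx$, summing (10) over time gives

$$
\mathcal J:=\langle x,Xx\rangle+\langle u,Ru\rangle=V_0(x)+\|v\|_\Psi^2-2\langle v,Lx\rangle. \tag{12}
$$

Call a trajectory *free from time $a$* if $v_t=0$ for $t\ge a$. By the Markov property, its cost from time $a$ on equals $V_a(x)$, and

$$
\mathbb E\sum_{t\ge a}|E_{\omega_t}x_t|^2=\mathbb E\big[x_a^T\,\mathcal G_K(E^TE)_{\omega_a}\,x_a\big]\le[E]^2V_a(x). \tag{13}
$$

For $a=0$ the constant $[E]$ is the best possible. Hence $[\cdot]$ is a norm, and $[UE]\le\|U\|\,[E]$.

The next lemma extends (13) to arbitrary inputs. The loss is only logarithmic in the time scale $2^\ell$.

**Lemma 4 (Forced response).** *If $K$ is centered, then every trajectory and every tuple $E$ satisfy*

$$
\|Ex\|_2\le[E]\big(V_0(x)^{1/2}+2\ell\|v\|_\Psi\big). \tag{14}
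$$

*If $x_0=0$, then also $\mathcal J^{1/2}\le\frac32\|v\|_\Psi$.*

*Proof.* Let $c<\infty$ be the least constant such that $\mathcal J^{1/2}\le c\|v\|_\Psi$ whenever $x_0=0$. For a time interval $I$, let $\Pi_I$ set a process to zero outside $I$, and put $Y_Iv=\Pi_IEx^{\Pi_Iv}$. We claim that

$$
\|Y_Iv\|_2\le nc\,[E]\,\|\Pi_Iv\|_\Psi\qquad\text{if }|I|\le2^n. \tag{15}
$$

If $|I|=1$, then $Y_I=0$, because an input affects only later states. Otherwise split $I$ into consecutive intervals $I_1,I_2$ of length at most $2^{n-1}$. Then

$$
Y_Iv=Y_{I_1}v+Y_{I_2}v+\Pi_{I_2}Ex^{\Pi_{I_1}v}.
$$

The first two terms have disjoint supports. By induction, their sum has norm at most $(n-1)c[E]\|\Pi_Iv\|_\Psi$. The trajectory in the third term is free from the first time $a$ of $I_2$. Its $V_a$ is part of its total cost, which is at most $c^2\|\Pi_{I_1}v\|_\Psi^2$. By (13), the third term has norm at most $c[E]\|\Pi_Iv\|_\Psi$. This proves (15).

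Now let $T=2^\ell$. From $P\preceq TX$ we get $\sum_tV_t(x^v)\le Tc^2\|v\|_\Psi^2$. So some $s\in\{1,\dots,T\}$ satisfies

$$
\sum_{j\ge0}V_{s+jT}(x^v)\le c^2\|v\|_\Psi^2 .
$$

Cut the time axis into intervals starting at $0,s,s+T,s+2T,\dots$. On an interval $I$ starting at $a$, the trajectory $x^v$ is the sum of $x^{\Pi_Iv}$ and the free trajectory from $x_a^v$. Apply (15) to the first parts and (13) to the second, recalling that $V_0(x^v)=0$. Summing squares over the intervals for each part gives

$$
\|Ex^v\|_2\le(\ell+1)c\,[E]\,\|v\|_\Psi. \tag{16}
$$

Use (16) with $E=\Psi^{-1/2}L$ in (12). This yields $c^2\le1+2(\ell+1)rc\le1+c/100$. Hence $c\le3/2$ and $(\ell+1)c\le2\ell$. A general trajectory is the sum of $x^v$ and a free one, so (13) and (16) give (14). ∎

**Lemma 5 (Near optimality).** *If $K$ is centered, then the value $P'$ of any feasible gain $K'$ satisfies $P'\succeq(1-2r^2)P$.*

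*Proof.* By (12), (14) and $4\ell r\le\frac12$, every trajectory satisfies

$$
\mathcal J\ge V_0(x)+\tfrac12\|v\|_\Psi^2-2r\|v\|_\Psi V_0(x)^{1/2}\ge(1-2r^2)V_0(x).
$$

The closed loop of $K'$ is a trajectory with $v=(K-K')x$ and $\mathcal J=\mathbb E[x_0^TP'_{\omega_0}x_0]$. Its initial state is an arbitrary function of the mode, so the matrix inequality follows. ∎

**Lemma 6 (Sensitivity).** *Let $K$ be centered, let $N$ be a symmetric tuple, and put $\Gamma=\bar B^T\mathcal E(\mathcal G_K(N))\bar A$.*

*(a) If $N=\sum_sU_s^TW_s$ for finitely many tuples $U_s,W_s$, then $[\Psi^{-1/2}\Gamma]\le2\ell\sum_s[U_s][W_s]$.*

*(b) If $-\nu X\preceq N\preceq\nu X$, then $[\Psi^{-1/2}\Gamma]\le\frac32\nu$.*

*Proof.* Put $D=\mathcal G_K(N)$. Let $y$ be free from time $0$, and let $x=x^v$. Since $D-\mathcal L_K(D)=N$,

$$
\mathbb E[x_{t+1}^TD_{\omega_{t+1}}y_{t+1}]-\mathbb E[x_t^TD_{\omega_t}y_t]=\mathbb E[v_t^T\Gamma_{\omega_t}y_t-x_t^TN_{\omega_t}y_t].
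$$

Summing over $t$ gives $\langle v,\Gamma y\rangle=\langle x,Ny\rangle$. In case (a), (14) gives

$$
|\langle x,Ny\rangle|\le2\ell\sum_s[U_s][W_s]\,\|v\|_\Psi V_0(y)^{1/2}.
$$

In case (b), the last assertion of Lemma 4 gives

$$
|\langle x,Ny\rangle|\le\nu\langle x,Xx\rangle^{1/2}\langle y,Xy\rangle^{1/2}\le\tfrac32\nu\|v\|_\Psi V_0(y)^{1/2}.
$$

In both cases, take $v=\Psi^{-1}\Gamma y$. ∎

**Lemma 7 (Linearization).** *Let $K$ be centered. Let $K'=K+E$ be feasible, with matrices $P',\Psi',L'$ and residual $r'$. Suppose $P'\preceq P$ and $[\Psi^{1/2}E]\le2r$. Then*

$$
[\Psi^{-1/2}(L'-L-\Psi E)]\le18\ell r^2,\qquad r'\le1.1\,[\Psi^{-1/2}L'],
$$

*where $[\cdot]$ is the norm at $K$.*

*Proof.* Put $\Gamma=\bar B^T\mathcal E(P'-P)\bar A$. From (2),

$$
L'=L-\Gamma+\Psi'E. \tag{17}
$$

Exchanging the roles of $K$ and $K'$ in (11) gives $P'-P=\mathcal G_K(N)$, where

$$
N=E^TL'+L'^TE-E^T\Psi'E=E^T(L-\Gamma)+(L-\Gamma)^TE+E^T\Psi'E .
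$$

By Lemma 5 and $P'\preceq P$, we have $(1-2r^2)\Psi\preceq\Psi'\preceq\Psi$. So Lemma 6(a) bounds $g=[\Psi^{-1/2}\Gamma]$ by

$$
g\le2\ell\big(4r(r+g)+4r^2\big)\le16\ell r^2+g/50,
$$

and hence $g\le17\ell r^2$. Also $[\Psi^{-1/2}(\Psi'-\Psi)E]\le4r^3\le\ell r^2$. The first claim now follows from (17).

For the second claim, let $x$ follow the closed loop of $K'$, so that $v=-Ex$. Put $z=V_0(x)^{1/2}+2\ell\|v\|_\Psi$. By (14), $\|v\|_\Psi\le2rz$, and therefore $z\le V_0(x)^{1/2}/(1-4\ell r)$. Apply (14) again, together with $\Psi'\succeq(1-2r^2)\Psi$ and $P'\succeq(1-2r^2)P$:

$$
\|\Psi'^{-1/2}L'x\|_2\le\frac{[\Psi^{-1/2}L']}{(1-4\ell r)(1-2r^2)}\,\big(\mathbb E[x_0^TP'_{\omega_0}x_0]\big)^{1/2}.
$$

The denominator exceeds $1/1.1$, and $r'$ is the best constant in this inequality. ∎

### A.3 Progress in One Epoch

**Lemma 8.** *Let $K$ be centered, and in the NPG case suppose that (8) holds and $\Psi\preceq\frac32\Psi^*$. Then all iterates of one epoch are feasible, their values are nonincreasing, and the final residual is at most $r/2$. For Gauss–Newton it is at most $20\ell r^2$.*

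*Proof.* Feasibility and monotonicity follow by repeated use of Lemma 3. For Gauss–Newton, $E=-\Psi^{-1}L$, and Lemma 7 gives $r'\le1.1\cdot18\ell r^2\le20\ell r^2\le r/2$.

For NPG, put $H=2\tilde\eta\Psi$. Its eigenvalues lie in $[2/m,3/2]$, and $m\ge2$. Let $K+E^{(n)}$ be the $n$th iterate and $L^{(n)}$ its matrix in (2). Define

$$
F^{(n)}=\Psi^{-1/2}L+\Psi^{1/2}E^{(n)},\qquad \Xi^{(n)}=\Psi^{-1/2}L^{(n)}-F^{(n)} .
$$

Then $[F^{(0)}]=r$, and (4) reads $F^{(n+1)}=(I-H)F^{(n)}-H\Xi^{(n)}$.

We show by induction that $[\Psi^{1/2}E^{(n)}]\le2r$ for $n\le m$. If this holds at all indices below $n$, then Lemma 7 gives $[\Xi^{(s)}]\le18\ell r^2$ for $s<n$. For $\lambda\in[0,3/2]$ and integers $s\ge0$,

$$
\lambda|1-\lambda|^s\le\max\Big\{\frac1{s+1},\ \frac32\,2^{-s}\Big\}\le\frac3{2(s+1)}.
$$

Since $\sum_{s<m}1/(s+1)\le h$, unrolling the recursion gives

$$
[F^{(n)}-(I-H)^nF^{(0)}]\le27h\ell r^2\le r/10. \tag{18}
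$$

As $\|(I-H)^n-I\|\le3/2$, we obtain $[\Psi^{1/2}E^{(n)}]=[F^{(n)}-F^{(0)}]\le2r$. This completes the induction.

Finally, $\|(I-H)^m\|\le\max\{e^{-2},2^{-m}\}\le1/4$. By (18),

$$
[\Psi^{-1/2}L^{(m)}]\le r/4+r/10+18\ell r^2\le0.4r .
$$

The second claim of Lemma 7 bounds the final residual by $0.44r$. ∎

**Lemma 9 (Changing the problem).**

*(a) Let $\gamma''\ge\gamma'$ and $\delta=1-\gamma'/\gamma''$, and suppose $\delta P\preceq\xi X$ with $\xi<1$. Then $K$ is feasible for $(\gamma'',X-\delta P)$. Its value there is $(1-\delta)P$, and its residual is at most $r/\sqrt{1-\xi}$.*

*(b) Let $K$ be centered and $\operatorname{dist}(X',X)\le s$. Then the value $P'$ and residual $r'$ of $K$ in $(\gamma',X')$ satisfy*

$$
\operatorname{dist}(P',P)\le s,\qquad r'\le e^s\big(r+\tfrac32(e^s-1)\big).
$$

*Proof.* (a) The new Lyapunov operator is $\mathcal L''=\mathcal L_K/(1-\delta)$, and

$$
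(1-\delta)P-\mathcal L''\big((1-\delta)P\big)=X-\delta P+K^TRK\succ0 .
$$

This proves feasibility and identifies the value. Since $\gamma''(1-\delta)=\gamma'$, the matrices $\Psi$ and $L$ are unchanged.

Let $\tilde r$ be the new residual, and put $N=L^T\Psi^{-1}L$ and $G=(I-\mathcal L'')^{-1}N$. By definition, $G\preceq\tilde r^2(1-\delta)P$. Also $\mathcal G_K(\delta P)\preceq\xi\mathcal G_K(X)\preceq\xi P$. Rearranging the equation for $G$ gives

$$
G=\mathcal G_K\big((1-\delta)N+\delta G\big)\preceq(r^2+\xi\tilde r^2)(1-\delta)P .
$$

Hence $\tilde r^2\le r^2+\xi\tilde r^2$.

(b) Since $\mathcal G_K$ is linear and preserves order, $\operatorname{dist}(P',P)\le s$ and $\operatorname{dist}(\Psi',\Psi)\le s$. Thus $r'\le e^s[\Psi^{-1/2}L']$. We have $L'=L-\Gamma$, with $\Gamma$ as in Lemma 6 for $N=X'-X$. Apply Lemma 6(b) with $\nu=e^s-1$. ∎

### A.4 Induction over the Epochs

Put $\zeta=\bar r/10$. The definitions in Section 3.1 give

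$$
\zeta-\theta\zeta=20\beta,\qquad \bar r^2\le\beta/2,\qquad e^{2\zeta}(1+1/\tau_0)M\le2^{\ell-1},\qquad \zeta\le10^{-4}. \tag{19}
$$

For $j=0$, let the symbol $P^{j-1}$ stand for $X^0$. Then $X^j=Q+\frac12w_j\phi(P^{j-1})$ holds for all $0\le j\le J$. We prove the following statements for these $j$.

- **(I1)** $K^j$ is feasible for $(\gamma_j,X^j)$, with residual at most $\bar r/2$.
- **(I2)** $\operatorname{dist}(P^j,P^{j-1})\le\zeta$.
- **(I3)** $\gamma_jP^j\preceq e^\zeta\gamma P^*$.

**Base case.** We have $qI\preceq X^0\preceq2Q\preceq2P^*\preceq2MqI$ and $\gamma_0\|A\|^2\le\tau_0M$. For the zero gain this gives

$$
\mathcal L_0(X^0)\preceq2\tau_0M^2X^0=(\bar r^2/8)X^0 .
$$

So the zero gain is feasible, and $X^0\preceq P^0\preceq(1+\bar r^2/4)X^0$. This proves (I2). It also proves (I3), because $\gamma_0P^0\preceq3\tau_0\gamma P^*$.

At $K=0$ we have $L=-\bar B^T\mathcal E(P^0)\bar A$ and $\Psi\succeq\bar B^T\mathcal E(P^0)\bar B$. A Schur complement therefore gives

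$$
L^T\Psi^{-1}L\preceq\bar A^T\mathcal E(P^0)\bar A=P^0-X^0\preceq(\bar r^2/4)X^0 .
$$

Applying $\mathcal G_0$ proves (I1).

**Passing to the next problem.** Assume (I1)–(I3) for some $j\le J$. Let $(\gamma_+,X^+)$ be the next problem, which is $(\gamma,Q)$ if $j=J$. Put $\delta=1-\gamma_j/\gamma_+$.

By (I2), (I3) and (19), both $P^{j-1}$ and $P^j$ lie between $qI$ and $2^{\ell-1}qI$. In that range, $\frac12P\preceq\phi(P)\preceq P$. We claim that

$$
\delta P^j\preceq5\beta X^j,\qquad \operatorname{dist}(X^+,X^j)\le\theta\zeta+\beta. \tag{20}
$$

Suppose first that $j<J$. Then $\delta=(1-e^{-\beta})w_j\le\beta w_j$, while $X^j\succeq\frac14w_jP^{j-1}\succeq\frac15w_jP^j$. This gives the first bound. The second follows from (1), (I2) and $1\le w_j/w_{j+1}\le e^\beta$.

If $j=J$, then $\delta=w_J\le\tau_0$ and $P^J\preceq e^\zeta(1+\tau_0)P^*\preceq2MQ$. Hence $\delta P^J\preceq\bar r^2Q\preceq\beta Q$, and

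$$
Q\preceq X^J\preceq Q+w_JP^J\preceq(1+\beta)Q .
$$

So (20) holds in this case as well.

Apply Lemma 9(a) with $\xi=5\beta$, and put $\tilde X=X^j-\delta P^j$. The gain $K^j$ is feasible for $(\gamma_+,\tilde X)$, with value $\tilde P=(\gamma_j/\gamma_+)P^j$ and residual at most $0.6\bar r$. It is centered for this problem, because $\tilde X\succeq\frac12qI$ and $\tilde P\preceq2^{\ell-1}qI$.

Since $\operatorname{dist}(\tilde X,X^j)\le6\beta$, we have $\operatorname{dist}(X^+,\tilde X)\le\theta\zeta+7\beta\le\zeta$. By Lemma 9(b), the value $\hat P$ and residual $\hat r$ of $K^j$ in $(\gamma_+,X^+)$ satisfy

$$
\operatorname{dist}(\hat P,\tilde P)\le\theta\zeta+7\beta,\qquad \hat r\le e^\zeta\big(0.6\bar r+\tfrac32(e^\zeta-1)\big)\le\bar r. \tag{21}
$$

In particular, $\hat P\preceq2^\ell qI\preceq2^\ell X^+$, and $\gamma_+\hat P\preceq e^{2\zeta}\gamma P^*$ by (I3). We conclude that

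$$
K^j\text{ is centered for }(\gamma_+,X^+),\text{ with }\Psi\preceq\tfrac32\Psi^*. \tag{22}
$$

**Closing the induction.** Let $j<J$. Lemma 8 and (22) give (I1) for $j+1$, together with $P^{j+1}\preceq\hat P$.

By Lemma 5, $\operatorname{dist}(P^{j+1},\hat P)\le-\ln(1-2\bar r^2)\le2\beta$. Also $\operatorname{dist}(\tilde P,P^j)=\ln(\gamma_{j+1}/\gamma_j)\le\beta$. With (21) and (19), this gives

$$
\operatorname{dist}(P^{j+1},P^j)\le\theta\zeta+10\beta\le\zeta,
$$

which is (I2).

For (I3), put $Z=(\gamma/\gamma_{j+1})P^*$. Since $(1-w_{j+1})Z=P^*$, the tuple $Z$ is the value of $K^*$ in the problem $(\gamma_{j+1},Q+w_{j+1}Z)$. By (I3) for $j$, we have $P^j\preceq e^{\zeta+\beta}Z$. The Löwner–Heinz inequality and $Z\succeq qI$ give

$$
\phi(P^j)\preceq e^{\theta(\zeta+\beta)}\phi(Z)\preceq e^{\theta\zeta+\beta}Z .
$$

Thus $X^{j+1}\preceq e^{\theta\zeta+\beta}(Q+w_{j+1}Z)$, and the value of $K^*$ in $(\gamma_{j+1},X^{j+1})$ is at most $e^{\theta\zeta+\beta}Z$. Lemma 5 with $K'=K^*$ now yields

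$$
P^{j+1}\preceq\hat P\preceq e^{\theta\zeta+3\beta}Z\preceq e^\zeta Z .
$$

This is (I3), and the induction is complete.

**The original problem.** By (22) with $j=J$, the gain $K^J$ lies in $\mathcal K_\gamma$ and satisfies the hypotheses of Lemma 8 for $(\gamma,Q)$. These hypotheses persist from epoch to epoch, because neither the value nor the residual increases. So all later iterates lie in $\mathcal K_\gamma$.

Let $r_p$ be the residual of $K^{J+p}$ in the original problem. Lemma 8 gives $r_p\le2^{-p}\bar r$ for NPG and $20\ell r_p\le20^{-2^p}$ for Gauss–Newton. By Lemma 5 with $K'=K^*$, the value of $K^{J+p}$ is at most $(1-2r_p^2)^{-1}P^*\preceq(1+3r_p^2)P^*$. Formula (3) turns this into the stated cost bounds. The step counts follow because $K^{J+p}$ is reached after $m(J+p)$ steps and $J=O(h\ell^3)$. ∎
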